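\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PA}{\mathcal{P}_{\mathcal{A}}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\distr}{\mathrm{distr}}
\newcommand{\freq}{\mathrm{freq}}

\title{Simplifying Lower Bounds for Frequency Estimation\\ under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Differential Privacy limits how accurately an aggregator can learn the statistics of its users. Lopuha\"a-Zwakenberg, Li, \v{S}kori\'c and Li showed that for $a$ categories, many users $n$, a small privacy parameter $\varepsilon$ and any continuous prior, the mean squared error is asymptotically at least $a/(n\varepsilon^2)$. This applies both to the population distribution and to the users' actual frequencies. We give a short proof of their theorem from two applications of the Cauchy--Schwarz inequality and the continuity of translation in $L^2$. One argument covers both estimation problems, for every $\varepsilon$, uniformly over all protocols. A small variation gives the optimal constant as $\varepsilon\to0$ for every $a$.
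\end{abstract}

\section{Introduction}

Under \emph{Local Differential Privacy} (LDP) \cite{KLNRS}, an aggregator sees only randomised versions of its users' data. A parameter $\varepsilon$ controls how much a report may reveal about its sender. In the most basic task, each of $n$ users belongs to one of $a$ categories. The aggregator wants to learn either the distribution $P$ that generated the data, or the frequencies $F$ that actually occur in it.

Randomisation costs accuracy. Lopuha\"a-Zwakenberg, Li, \v{S}kori\'c and Li \cite{LLSL} gave a lower bound on the mean squared error (MSE) that has an explicit constant, applies to both $P$ and $F$, allows biased estimators, and holds under every continuous prior for $P$. Their proof bounds the MSE by conditional entropies. It then finds the limits of these entropies from an asymptotic expansion of mutual information and from normal approximations to lattice distributions, and finally estimates the resulting determinants. Since the statement involves only second moments, one may ask:

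\begin{question}\label{qu}
Can this lower bound be proved, in its full generality, by computing second moments alone?
\end{question}

The usual second-moment tool is the van Trees inequality \cite{GL}, and it meets two obstacles here. First, it asks for a regular prior density that vanishes at the boundary, which excludes even the uniform and Jeffreys priors. Second, it concerns the parameter $P$, whereas $F$ is a function of the hidden data. Passing from $P$ to $F$ by the triangle inequality loses an additive constant in $\sqrt{n\,\MSE}$. This is harmless as $\varepsilon\to0$, but it leaves nothing of the bound when $\varepsilon$ is large.

\subsection{Contributions}

We answer Question \ref{qu} by proving the main theorem of \cite{LLSL}, which is Theorem 4.5 there, in a slightly stronger form.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Fix a prior density. As $n\to\infty$, every estimator of $P$ or of $F$ from $\varepsilon$-LDP reports has MSE at least
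\[
(1-o(1))\,\frac{a}{n(\e^\varepsilon-1)^2},
\]
where the $o(1)$ depends on neither the protocol nor the estimator.
\end{theorem}

The proof rests on one observation. Let $Q$ be the matrix of the protocol. Moving the input distribution from $p$ to $p+v$ has the same effect on the reports as \emph{keeping the inputs and adding $Qv$ to every column of $Q$}. In the second description neither $P$ nor $F$ changes, so the two problems need no separate treatment. Moreover, $v$ is a finite step, so the prior is never differentiated.

A different choice of $v$ improves the constant $a$ to $a(a-1)^2/\lfloor a^2/4\rfloor$, which is optimal for every prior density as $\varepsilon\to0$ (Theorem \ref{thm:tight}). This supplement is not needed for the main theorem. Table \ref{tab} compares the scope and tools of the available arguments.

\begin{table}[ht]
\centering\small
\caption{Lower bounds on the MSE under LDP, and what their proofs use.}\label{tab}
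\begin{tabular}{|l|l|l|l|l|}
\hline
 & Target & Prior & Estimators & Main tool\\ \hline
Ye and Barg \cite{YB19} & $P$ & worst case & all & local asymptotic normality\\
Barnes et al.\ \cite{BCO} & $P$ & worst case & all & van Trees inequality\\
Pan \cite{Pan} & $P$, $F$ & worst case & unbiased & Cram\'er--Rao inequality\\
Original proof \cite{LLSL} & $P$, $F$ & any density & all & entropy asymptotics\\
This paper & $P$, $F$ & any density & all & Cauchy--Schwarz inequality\\ \hline
\end{tabular}
\end{table}

Section \ref{sec:prelim} fixes the model. Section \ref{sec:bounds} contains the proofs, and Section \ref{sec:further} lists two remaining questions.

\subsection{Related work}

Duchi, Jordan and Wainwright \cite{DJW} found the order of the worst-case error for $P$ at small $\varepsilon$. Like them, we use privacy by comparing each row of $Q$ with its smallest entry. The simplest earlier argument we know for arbitrary estimators is that of Barnes, Chen and \"Ozg\"ur \cite{BCO}, who bound the Fisher information of a report and apply the van Trees inequality. It is designed for worst-case bounds on $P$, and it is subject to both obstacles above.

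Ye and Barg \cite{YB19} determined the exact asymptotic worst-case error for $P$, which is attained by the Subset Selection protocol \cite{Wang,YB18}. The constant in Theorem \ref{thm:tight} is the high-privacy limit of theirs, and its proof borrows their choice of directions and their row-by-row estimate. Pan \cite{Pan} gives exact worst-case results for both $P$ and $F$. The passage from $P$ to $F$ there is a variance decomposition that assumes unbiasedness, so it does not apply to Bayes estimators.

Our two steps have classical models. Proposition \ref{prop:shift} is a variant of the Hammersley--Chapman--Robbins inequality \cite{Ham,CR}. In Proposition \ref{prop:avg}, the use of shifted square roots of a density comes from Weiss and Weinstein \cite{WW}, and we integrate over the data before the parameter, as Gassiat and Stoltz do \cite{GS}. Takatsu and Kuchibhotla \cite{TK} also obtain sharp constants from finite shifts of a prior. These inequalities concern the estimation of a parameter or a function of it. The ingredient that we have not found in earlier work is the change of measure \eqref{eq:L}, which fixes the private data and therefore applies to $F$ as well.

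\section{Preliminaries}\label{sec:prelim}

We use the model and most of the notation of \cite{LLSL}.

\subsection{Setting}

Let $\mathcal{A}=\{1,\dots,a\}$ with $a\ge2$, and let $\PA\subset\mathbb{R}^a$ be the probability simplex. A \emph{protocol} $\mathcal{Q}$ has a finite output set $\mathcal{B}$ of size $b$. It is described by a $b\times a$ matrix $Q$, whose entry $Q_{y|x}$ is the probability of output $y$ on input $x$.

First $P\in\PA$ is drawn from a prior $\mu$. Given $P$, the private items $\vec X=(X_1,\dots,X_n)$ are independent with distribution $P$. Their frequencies are $F_x=\frac1n\#\{i:X_i=x\}$. The protocol is applied independently to each item, which produces the reports $\vec Y=(Y_1,\dots,Y_n)$. We write $\E_p$ for expectation given $P=p$, and $e_1,\dots,e_a$ for the standard basis of $\mathbb{R}^a$.

\subsection{Privacy and utility metrics}

\begin{definition}
For $\varepsilon>0$, a protocol is \emph{$\varepsilon$-LDP} if $Q_{y|x'}\le\e^\varepsilon Q_{y|x}$ for all $x,x',y$.
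\end{definition}

\begin{definition}
The errors of estimators $\Pi,\Phi\colon\mathcal{B}^n\to\mathbb{R}^a$ are
\[
\MSE^{\distr}_\mu(\mathcal{Q},\Pi)=\E\|\Pi(\vec Y)-P\|_2^2,\qquad
\MSE^{\freq}_\mu(\mathcal{Q},\Phi)=\E\|\Phi(\vec Y)-F\|_2^2.
\]
Their infima over all $\varepsilon$-LDP protocols, with any finite $\mathcal{B}$, and over all estimators are denoted by $R^{\distr}_\mu(n,\varepsilon)$ and $R^{\freq}_\mu(n,\varepsilon)$. A statement about $R_\mu(n,\varepsilon)$ is meant for both.
\end{definition}

\subsection{Assumptions on protocols and priors}

Put $\lambda=\e^\varepsilon-1$, and for an $\varepsilon$-LDP protocol put $q_y=\min_xQ_{y|x}$. After deleting outputs that never occur, we have
\begin{equation}\label{eq:ldp}
0<q_y\le Q_{y|x}\le(1+\lambda)q_y,\qquad \sum_yq_y\le1.
\end{equation}
No assumption on the rank of $Q$ is needed.

As in \cite{LLSL}, $P$ is a continuous random variable. That is, it has a density, also written $\mu$, with respect to Lebesgue measure on the hyperplane $H=\{p:\sum_xp_x=1\}$. The density is zero outside $\PA$ and is otherwise arbitrary. All integrals are over $H$, and $\|\cdot\|$ is the norm of $L^2(H)$. For $v\in\mathbb{R}^a$ with $\sum_xv_x=0$, define
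\[
\psi=\sqrt\mu,\qquad \omega(v)=\|\psi(\cdot+v)-\psi\|.
\]
Note that $\|\psi\|=1$ and $\omega(-v)=\omega(v)$.

\begin{fact}\label{fact}
One has $\omega(v)\to0$ as $v\to0$.
\end{fact}

This is the continuity of translation in $L^2$. It holds for continuous functions of compact support by uniform continuity, and it extends to all of $L^2$ because these functions are dense and translations are isometries.

\section{Lower bounds on MSE}\label{sec:bounds}

We bound the error in each coordinate separately, in three steps:
\begin{enumerate}
\item If an estimator is accurate at $p$, its mean moves little when $p$ is shifted, so its bias must drop (Proposition \ref{prop:shift}).
\item Averaged over the prior, the drops in bias almost cancel (Proposition \ref{prop:avg}).
\item A shift of order $n^{-1/2}$ between two categories then gives the result (Theorem \ref{thm:main}).
\end{enumerate}

Fix an $\varepsilon$-LDP protocol and a category $x$. Let $Z$ be either $P$ or $F$, and let $g\colon\mathcal{B}^n\to\mathbb{R}$ be the $x$-th coordinate of an estimator of $Z$. For $p\in\PA$, its bias and root mean squared error are
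\[
\beta(p)=\E_p[g(\vec Y)]-p_x,\qquad r(p)=\sqrt{\E_p[(g(\vec Y)-Z_x)^2]}.
\]
Both are continuous on $\PA$, hence bounded, and we extend them by zero to $H$. Since $\E_p[Z_x]=p_x$ in both cases, we have $|\beta|\le r$. The contribution of coordinate $x$ to the MSE is $M_x=\|r\psi\|^2$. Finally, for $v$ with $\sum_\alpha v_\alpha=0$, put
\[
J(v)=\sum_y\frac{(Qv)_y^2}{q_y},\qquad \chi(v)=\sqrt{\e^{nJ(v)}-1}.
\]

\subsection{Reduction to the bias}

\begin{proposition}\label{prop:shift}
If $p$ and $p+v$ lie in $\PA$, then
\begin{equation}\label{eq:shift}
v_x\le\chi(v)\,r(p)+\beta(p)-\beta(p+v).
\end{equation}
\end{proposition}

\begin{proof}
Consider the random variable
\begin{equation}\label{eq:L}
L=\prod_{i=1}^n\left(1+\frac{(Qv)_{Y_i}}{Q_{Y_i|X_i}}\right),
\end{equation}
which we do not need to be positive. Given $\vec X$, its factors are independent. Because $\sum_y(Qv)_y=\sum_\alpha v_\alpha=0$, the $i$-th factor has conditional mean $1$ and conditional second moment $1+\sum_y(Qv)_y^2/Q_{y|X_i}\le\e^{J(v)}$. Hence
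\[
\E_p[L\mid\vec X]=1,\qquad \E_p[(L-1)^2]\le\chi(v)^2.
\]
Given $P=p$, the target $Z_x$ is a function of $\vec X$ (a constant one if $Z=P$), so $\E_p[Z_x(L-1)]=0$. On the other hand, summing over the inputs first gives
\[
\E_p[g(\vec Y)L]=\sum_{\vec y}g(\vec y)\prod_{i=1}^n\sum_{\alpha}p_\alpha\bigl(Q_{y_i|\alpha}+(Qv)_{y_i}\bigr)=\E_{p+v}[g(\vec Y)],
\]
as the inner sum equals $(Q(p+v))_{y_i}$. Therefore
\[
v_x+\beta(p+v)-\beta(p)=\E_p[g(\vec Y)(L-1)]=\E_p[(g(\vec Y)-Z_x)(L-1)]\le r(p)\chi(v)
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Accuracy bounds from averaging}

\begin{proposition}\label{prop:avg}
For every $v$ with $\sum_\alpha v_\alpha=0$ one has
\begin{equation}\label{eq:avg}
v_x\bigl(1-\tfrac12\omega(v)^2\bigr)\le\sqrt{M_x}\,\bigl(\chi(v)+2\omega(v)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Multiply \eqref{eq:shift} by $\psi(p)\psi(p+v)$, which vanishes unless $p$ and $p+v$ both lie in $\PA$, and integrate. After replacing $p$ by $p-v$ in the last term, we obtain
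\begin{align*}
v_x\int\psi(p)\psi(p+v)\dd p\le{}&\chi(v)\int r(p)\psi(p)\,\psi(p+v)\dd p\\
&+\int\beta(p)\psi(p)\,\bigl(\psi(p+v)-\psi(p-v)\bigr)\dd p.
\end{align*}
The integral on the left equals $1-\frac12\omega(v)^2$. On the right, apply the Cauchy--Schwarz inequality, using $\|\beta\psi\|\le\|r\psi\|=\sqrt{M_x}$, $\|\psi(\cdot+v)\|=1$ and $\|\psi(\cdot+v)-\psi(\cdot-v)\|\le2\omega(v)$.
\end{proof}

\subsection{Accuracy bounds from $\varepsilon$-LDP}

\begin{theorem}\label{thm:main}
For every prior density $\mu$ and every $\varepsilon>0$,
\[
\liminf_{n\to\infty}nR^{\distr}_\mu(n,\varepsilon)\ge\frac{a}{(\e^\varepsilon-1)^2},\qquad
\liminf_{n\to\infty}nR^{\freq}_\mu(n,\varepsilon)\ge\frac{a}{(\e^\varepsilon-1)^2}.
\]
\end{theorem}

\begin{proof}
Fix $t>0$. Given $x$, choose $x'\ne x$ and take $v=t(e_x-e_{x'})/\sqrt n$. By \eqref{eq:ldp} we have $|Q_{y|x}-Q_{y|x'}|\le\lambda q_y$, so $nJ(v)\le t^2\lambda^2\sum_yq_y\le t^2\lambda^2$. Now \eqref{eq:avg} gives
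\begin{equation}\label{eq:finite}
\sqrt{nM_x}\ge\frac{t\bigl(1-\frac12\omega(v)^2\bigr)}{\sqrt{\e^{t^2\lambda^2}-1}+2\omega(v)}.
\end{equation}
The right-hand side is nonnegative and involves neither the protocol nor the estimator. By Fact \ref{fact}, $\omega(v)\to0$ as $n\to\infty$. Squaring and summing over $x$, we find
\[
\liminf_{n\to\infty}nR_\mu(n,\varepsilon)\ge\frac{at^2}{\e^{t^2\lambda^2}-1}.
\]
Letting $t\to0$ gives $a/\lambda^2$.
\end{proof}

This contains all four assertions of \cite[Theorem 4.5]{LLSL}. The first two concern a fixed protocol with its optimal estimators:
\[
\liminf_{n\to\infty}n\,\MSE^{\distr}_\mu(\mathcal{Q},\Pi_{\mathrm{opt}})\ge\frac{a}{(\e^\varepsilon-1)^2},\qquad
\liminf_{n\to\infty}n\,\MSE^{\freq}_\mu(\mathcal{Q},\Phi_{\mathrm{opt}})\ge\frac{a\,\e^{-\frac{b\varepsilon}{2(a-1)}}}{(\e^\varepsilon-1)^2}.
\]
(In the second we have restored the factor $n$, which is missing from the printed display but present in Corollary 4.3 there.) Both follow because each MSE is at least the corresponding $R_\mu(n,\varepsilon)$. We also see that the factor $\e^{-b\varepsilon/(2(a-1))}\le1$ can be dropped, so the bound need not depend on $b$.

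The other two assertions allow the protocol to be optimised for each $n$. In our notation they say that, for both problems,
\[
\liminf_{\varepsilon\to0}\ \frac{\varepsilon^2}{a}\,\liminf_{n\to\infty}nR_\mu(n,\varepsilon)\ge1.
\]
They follow from Theorem \ref{thm:main} since $(\e^\varepsilon-1)/\varepsilon\to1$.

\subsection{Tightness for every $a$}

In \cite{LLSL} the constant $a$ is shown to be optimal when $a=2$ and $\varepsilon\to0$, and the case of larger $a$ is raised as a question. Proposition \ref{prop:avg} answers it if we shift mass to $x$ from all other categories equally. Let
\[
k=\lfloor a/2\rfloor,\qquad C_a=\frac{a(a-1)^2}{k(a-k)},\qquad u_x=e_x-\tfrac1a\mathbf{1},
\]
where $\mathbf{1}$ is the all-ones vector. Thus $C_2=2$, and $C_a\sim4a$ for large $a$.

\begin{theorem}\label{thm:tight}
For every prior density $\mu$, every $\varepsilon>0$, and both estimation problems,
\[
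\frac{C_a}{\lambda^2}\le\liminf_{n\to\infty}nR_\mu(n,\varepsilon)\le\limsup_{n\to\infty}nR_\mu(n,\varepsilon)\le\frac{C_a}{\lambda^2}\Bigl(1+\frac{k\lambda}{a}\Bigr)^2.
\]
Both bounds are asymptotic to $C_a/\varepsilon^2$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
We begin with the lower bound. The sum $\sum_x(Qu_x)_y^2$ is the sum of squared deviations of row $y$ of $Q$ from its mean. It is a convex function of that row, which lies in the cube $[q_y,(1+\lambda)q_y]^a$. At a vertex with $j$ large entries its value is $\lambda^2q_y^2\,j(a-j)/a$, and this is largest for $j=k$. Hence
\[
\sum_xJ(u_x)\le K:=\frac{k(a-k)\lambda^2}{a}.
\]
Fix $t>0$, and put $v^{(x)}=tu_x/\sqrt n$ and $\omega_n=\max_x\omega(v^{(x)})$. The function $s\mapsto\e^s-1$ is superadditive on $[0,\infty)$, so $\sum_x\chi(v^{(x)})^2\le\e^{t^2K}-1$. Apply \eqref{eq:avg} to coordinate $x$ with shift $v^{(x)}$, and sum over $x$. By the Cauchy--Schwarz inequality,
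\[
(a-1)\,t\,\bigl(1-\tfrac12\omega_n^2\bigr)\le\Bigl(n\sum_xM_x\Bigr)^{1/2}\Bigl(\sqrt{\e^{t^2K}-1}+2\sqrt a\,\omega_n\Bigr).
\]
Take the infimum over protocols and estimators, let $n\to\infty$, and then let $t\to0$. This gives the lower bound $(a-1)^2/K=C_a/\lambda^2$.

For the upper bound we repeat the analysis of Subset Selection \cite{Wang,YB18}. On input $x$, this protocol outputs a $k$-element set $y\subset\mathcal{A}$, with probability proportional to $\e^\varepsilon$ if $x\in y$ and to $1$ otherwise. The normalising constant does not depend on $x$, so the protocol is $\varepsilon$-LDP. The output contains the input with probability $k\e^\varepsilon/(a+k\lambda)$.

Let $W_i=\sum_{\alpha\in Y_i}u_\alpha$, so that $\|W_i\|_2^2=k(a-k)/a$. By symmetry $\E[W_i\mid X_i=x]=cu_x$ for a constant $c$. Comparing $x$-th coordinates gives
\[
c=\frac{a}{a-1}\left(\frac{k\e^\varepsilon}{a+k\lambda}-\frac ka\right)=\frac{k(a-k)\lambda}{(a-1)(a+k\lambda)}.
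\]
The estimator $\frac1a\mathbf{1}+\frac1{nc}\sum_iW_i$ thus has mean $F$ given $\vec X$, and mean $P$ given $P$. Under either conditioning the $W_i$ are independent, so both mean squared errors are at most
\[
\frac{k(a-k)}{anc^2}=\frac{C_a}{n\lambda^2}\Bigl(1+\frac{k\lambda}a\Bigr)^2.\qedhere
\]
\end{proof}

\section{Further research}\label{sec:further}

Theorem \ref{thm:tight} shows that the prior density does not affect the leading term when $n\to\infty$ and then $\varepsilon\to0$. At fixed $\varepsilon$ the two bounds differ, and our argument does not identify the best protocol for a given prior. Doing so would require a finer use of $Q$ than its row minima $q_y$.

Inequality \eqref{eq:finite} holds for every $n$, but it is close to its limit only when a shift of order $n^{-1/2}$ barely changes the prior. It would be useful to have equally simple and sharp bounds for concentrated priors, and for the regime in which $a$ grows with $n$.

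\end{document}
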